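\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,urlcolor=black,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Quasiconvex e-variables:\\ Rao-Blackwellization beyond sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a Rao-Blackwellized e-variable can still be improved when testing a point null in a continuous or discrete exponential family with an integrable sufficient statistic. Every e-variable can be improved to a quasiconvex function of that statistic, simultaneously for all parameters and all nondecreasing concave utilities. In continuous families the improvement is again a conditional expectation, given a real-valued statistic that need not be sufficient. We obtain it from a stable matching. If the parameter set is a closed convex cone (and, in the discrete case, all exponential moments are finite), nothing more is possible: the admissible e-variables are exactly the quasiconvex ones with null mean one. We give applications to sample splitting and to products of e-variables, and extend the improvement to continuous families with nuisance parameters.
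\end{abstract}

\section{Introduction}

Tests of a point null in an exponential family admit two classical reductions. One may first restrict to tests based on the sufficient statistic, and then, by a theorem of \citet{birnbaum1955}, to those whose acceptance region is convex.

The first reduction was recently carried over to e-variables, that is, nonnegative random variables with null expectation at most one \citep{grunwald2024,ramdas2025}. \citet{deroos2026} prove that replacing an e-variable $E$ by $G=\E[E\mid S]$, with $S$ sufficient, cannot lower the expectation of any concave utility under any parameter $\theta$. They also prove that $\E_\theta[E/G]\le1$. They close by asking for a notion of admissibility that agrees with these two results, and for a description of the admissible e-variables.

This article answers that question for point nulls in exponential families whose parameter set is a cone. Call an e-variable admissible if no other does at least as well for every nondecreasing concave utility and every alternative, and better for some. Theorem~\ref{thm:improve} shows that, in a continuous or discrete family, both conclusions of \citet{deroos2026} hold for these utilities with a $G$ that is a \emph{quasiconvex} function of $S$. In the continuous case,
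\[
\E_0[E\mid G]=G,\qquad \E_\theta[E\mid G]\le G\quad\text{for every alternative }\theta .
\]
Sufficiency would give equality for every $\theta$. The inequality is all that a nondecreasing utility needs, and it leaves room to condition on less than the minimal sufficient statistic. Theorem~\ref{thm:stop} is the matching impossibility result. If the parameter set is a closed convex cone, with a moment condition in the discrete case, then no quasiconvex e-variable with null mean one can be improved by any method.

Admissibility of e-variables has mostly been studied for the pointwise order \citep{ramdas2025,larsson2025}. In our setting that order excludes only the e-variables with null mean below one. Closer to us, \citet{chugg2026} compare post-hoc tests by their expected losses, and classify admissible tests for a point null against a point alternative. For ordinary tests, Birnbaum's theorem was extended to nuisance parameters by \citet{matthes1967} and to cones of alternatives by \citet{eaton1970}, while \citet{karlin1956} treat monotone procedures in one dimension. Our proof of Theorem~\ref{thm:stop} adapts the argument of \citet{birnbaum1955} and \citet{stein1956}, which sends the alternative to infinity.

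The main new step is Theorem~\ref{thm:improve}. It does not follow by applying Birnbaum's theorem to each region $\{E<c\}$, because the resulting convex sets need not be nested (Example~\ref{ex:concavity}). For one-sided problems in one dimension, isotonic regression \citep{barlow1972} supplies $G$. In general, we redistribute $E$ within each level set of $G$ in a way that resembles the sweeping of \citet{rochet1998}. We find the level sets with the lemma of \citet{scarf1967}, used as in the work of \citet{aharoni2003} on fractional stable matchings.

\section{A Rao-Blackwell theorem beyond sufficiency}
\subsection{Preliminaries}\label{sec:prelim}

Let $P_0$ be a probability measure on $(\Omega,\mathcal F)$, and let $S:\Omega\to\R^d$ be a statistic with $\E_0\|S\|<\infty$. Put $\psi(\theta)=\log\E_0[\exp(\theta^\top S)]$. We consider the family
\[
dP_\theta=\exp\bigl(\theta^\top S-\psi(\theta)\bigr)\,dP_0,\qquad\theta\in\Theta,
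\]
where $\Theta\subseteq\{\psi<\infty\}$ contains $0$ and spans $\R^d$. The null is $\{0\}$ and the alternative is $\Theta_1=\Theta\setminus\{0\}$. The $P_\theta$ all have the same null sets. An e-variable is \emph{exact} if $\E_0[E]=1$. We write $\rho(S)=\E_0[E\mid S]$ for a finite version of its Rao-Blackwellization.

The family is \emph{continuous} if $S$ has a Lebesgue density. It is \emph{discrete} if the support $D$ of $S$ has finitely many points in every bounded set, as for binomial, multinomial and Poisson data.

A \emph{utility} is a nondecreasing concave function $f:(0,\infty)\to\R$, extended to $[0,\infty]$ by taking limits. We say that $G$ \emph{dominates} $E$ if
\begin{equation}\label{eq:dom}
\E_\theta[f(G)]\ge\E_\theta[f(E)]
\end{equation}
for every $\theta\in\Theta_1$ and every utility for which both sides are defined in $[-\infty,\infty]$. It suffices to check utilities that are bounded above, since $\E[f(Y)\wedge m]\to\E[f(Y)]$ as $m\to\infty$ whenever the latter is defined. An e-variable is \emph{admissible} if no e-variable dominates it with strict inequality for some $\theta$ and $f$.

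We use Jensen's inequality in the form given by \citet[Lemma~2]{deroos2026}: for $Y\ge0$, we have $\E[f(Y)]\le\E[f(\E[Y\mid\mathcal G])]$ whenever both sides are defined. We set $0/0=0\cdot\infty=0$.

Finally, to treat one-sided and two-sided alternatives together, put
\[
K=\{k\in\R^d:\theta^\top k\ge0\text{ for all }\theta\in\Theta\},\qquad H(A)=\conv(A)-K .
\]
A function $\varphi$ is \emph{$K$-increasing} if $\varphi(s+k)\ge\varphi(s)$ for all $s\in\R^d$ and $k\in K$. A function $g:\R^d\to[0,\infty]$ is \emph{$K$-quasiconvex} if $H(\{g<c\})=\{g<c\}$ for all $c$. Equivalently, $g$ is $K$-increasing and has convex sublevel sets. An e-variable is \emph{quasiconvex} if it almost surely equals $g(S)$ for such a $g$. When $\Theta=\R^d$ we have $K=\{0\}$, and this is ordinary quasiconvexity. When $\Theta=[0,\infty)^d$, the function must also be nondecreasing in each coordinate.

\subsection{Main result}

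\begin{theorem}\label{thm:improve}
Let the family be continuous or discrete, and let $E$ be an e-variable. There is a quasiconvex e-variable $G$, with $\E_0[G]=\E_0[E]$, that dominates $E$ and satisfies
\begin{equation}\label{eq:ratio}
\E_\theta[E/G]\le1\quad\text{and}\quad\E_\theta[\log(E/G)]\le0\qquad\text{for all }\theta\in\Theta.
\end{equation}
If the family is continuous, $G$ can be chosen so that, in addition,
\begin{equation}\label{eq:cond}
\E_0[E\mid G]=G\quad\text{and}\quad\E_\theta[E\mid G]\le G\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{theorem}

The statistic on which we condition comes from the following lemma, which is proved in Appendix~\ref{sec:pooling}.

\begin{lemma}\label{lem:pool}
Let $\mu$ be a probability measure on $\R^d$ with finite mean, and let $\rho:\R^d\to[0,\infty)$ be $\mu$-integrable. There is a random pair $(S,T)$ in $\R^d\times[0,\infty)$, with $S\sim\mu$, that has the following properties.
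\begin{enumerate}
\item[(a)] $\E[\rho(S)\mid T]=T$.
\item[(b)] $\E[\rho(S)\varphi(S)h(T)]\le\E[T\varphi(S)h(T)]$ for every Borel $h\ge0$ and every $\varphi:\R^d\to[0,\infty)$ that is convex, $K$-increasing and $\mu$-integrable.
\item[(c)] If $(s,t),(s_1,t_1),\dots,(s_m,t_m)$ lie in the support $\Sigma$ of $(S,T)$ and $t>\max_l t_l$, then $s\notin\inte H(\{s_1,\dots,s_m\})$.
\item[(d)] If, in (c), $\mu$ is discrete and $s\notin\{s_1,\dots,s_m\}$, then $s\notin H(\{s_1,\dots,s_m\})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:improve}]
Apply Lemma~\ref{lem:pool} to the null law of $S$ and the Rao-Blackwellization $\rho$. Enlarge the sample space by drawing $T$, given the data, from its conditional law given $S$, using the same kernel under every $\theta$. The likelihood ratios are unchanged, $S$ remains sufficient, and $\E_\theta[E\mid S,T]=\rho(S)$. Each likelihood ratio is a convex and $K$-increasing function of $S$. Hence (a) and (b) give
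\begin{equation}\label{eq:T}
\E_0[E\mid T]=T,\qquad\E_\theta[E\mid T]\le T .
\end{equation}

Put $G=\E_0[T\mid S]$, which also equals $\E_\theta[T\mid S]$. Then $\E_0[G]=\E_0[E]$. For a utility that is bounded above, Jensen's inequality and \eqref{eq:T} give
\[
\E_\theta[f(E)]\le\E_\theta[f(\E_\theta[E\mid T])]\le\E_\theta[f(T)]\le\E_\theta[f(G)].
\]
So $G$ dominates $E$. Since $1/G\le\E_\theta[1/T\mid S]$, we also have
\[
\E_\theta[E/G]=\E_\theta[\rho(S)/G]\le\E_\theta[\rho(S)/T]=\E_\theta[E/T]\le\E_\theta[T/T]\le1 .
\]
The second half of \eqref{eq:ratio} follows from $\log x\le x-1$.

It remains to show that $G$ is quasiconvex. It is enough to find sets $A_c$, increasing in $c$, such that almost surely
\begin{equation}\label{eq:levels}
G<c\iff S\in H(A_c)\qquad\text{for all rational }c>0 .
\end{equation}
Indeed, $G$ then equals $g(S)$ with $g(s)=\inf\{c\in\mathbb Q_{>0}:s\in H(A_c)\}$. Each set $\{g<c\}$ is an increasing union of sets fixed by $H$, so it is fixed by $H$.

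In the continuous case, let $A_c=\{s:(s,t)\in\Sigma\text{ for some }t<c\}$, and take $(s,t)\in\Sigma$. If $t<c$, then $s\in H(A_c)$. If $s\in\inte H(A_c)$, then $s$ is interior to a simplex in $H(A_c)$. It is therefore interior to $H(A)$ for a finite $A\subseteq A_c$, and (c) gives $t<c$. The boundary of a convex set is Lebesgue null, so \eqref{eq:levels} holds with $T$ in place of $G$. In particular, $T$ is almost surely a function of $S$. Thus $G=T$, and \eqref{eq:T} is \eqref{eq:cond}.

In the discrete case, write $G=\gamma(S)$ and let $A_c=\{s\in D:\gamma(s)<c\}$. Suppose that some $s\in D\setminus A_c$ lies in $H(\{s_1,\dots,s_m\})$ with all $s_l\in A_c$. Since $\gamma$ is the conditional mean of $T$, there are points $(s,t),(s_l,t_l)\in\Sigma$ with $t\ge\gamma(s)\ge c>\gamma(s_l)\ge t_l$. This contradicts (d), so \eqref{eq:levels} holds.
\end{proof}

\begin{remark}
\citet{deroos2026} also allow concave functions that decrease. With those included, Rao-Blackwellization typically cannot be improved at all. Suppose that $\E_\theta[E]<\infty$ on a nonempty open subset of $\Theta_1$, and that $G$ is at least as good as $E$ for both $f(x)=x$ and $f(x)=-x$. Completeness then gives $\E_0[G\mid S]=\rho(S)$, so $\rho(S)$ is at least as good as $G$. The room for improvement comes from asking only that more evidence be preferred to less.
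\end{remark}

We give two examples in which $G$ is explicit. The first improves an average of e-variables that is already a function of the minimal sufficient statistic.

\begin{example}\label{ex:average}
Let $S=(X_1,X_2)\sim N(\theta,I_2)$, with $\Theta=\R^2$ or $\Theta=[0,\infty)^2$. Let $\Phi$ be the standard normal distribution function, fix $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha)$. Averaging the e-variables of two one-sided $z$-tests gives
\[
E=\frac{\ind\{X_1>z\}+\ind\{X_2>z\}}{2\alpha}.
\]
The set $\{E<1/\alpha\}$ is the complement of a quadrant, so $E$ is not quasiconvex. Put $\Delta=X_1+X_2-2z$ and
\[
G=\frac1\alpha\,\Phi\Bigl(\frac{\Delta^+}{\sqrt2}\Bigr)\ind\{\max(X_1,X_2)>z\}.
\]
The nontrivial sublevel sets of $G$ are a quadrant and half-planes, and $G$ is quasiconvex.

On $\{\Delta\le0\}=\{G\le1/(2\alpha)\}$ we have $G=E$. On $\{\Delta>0\}$, the value of $G$ determines $\Delta$, and $2\alpha E=1+\ind\{|X_1-X_2|<\Delta\}$. The difference $X_1-X_2\sim N(\theta_1-\theta_2,2)$ is independent of $\Delta$. It is most likely to fall in a symmetric interval when $\theta_1=\theta_2$. Hence $\E_\theta[E\mid\Delta]\le\Phi(\Delta/\sqrt2)/\alpha$ on $\{\Delta>0\}$, with equality at $\theta=0$. This proves \eqref{eq:cond}.
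\end{example}

\begin{example}\label{ex:isotonic}
Take a continuous family with $d=1$ and $\Theta\subseteq[0,\infty)$. Let $W$ be the null distribution function of $S$, evaluated at $S$. Let $R(w)=\E_0[E\ind\{W\le w\}]$, with greatest convex minorant $\underline R$ on $[0,1]$. Then $G=\underline R'(W)$ is the isotonic regression of $\rho(S)$ on $S$.

Outside the maximal open intervals on which $\underline R<R$, we have $G=\rho(S)$ almost surely. On such an interval $(a,b)$, $G$ is constant, and for $w\in[a,b]$,
\[
\E_0[(E-G)\ind\{w<W\le b\}]=\underline R(w)-R(w)\le0,
\]
with equality at $w=a$. A likelihood ratio that increases in $W$ is, on $(a,b)$, a nonnegative mixture of these indicators. So \eqref{eq:cond} holds.
\end{example}

\subsection{The limit of improvement}

We now show that, for cones of alternatives, an exact quasiconvex e-variable cannot be improved. Only the utilities $x\wedge c$ are needed. These have a direct meaning: $\alpha\E_\theta[E\wedge\alpha^{-1}]$ is the power of the level-$\alpha$ test that rejects with probability $\min(1,\alpha E)$.

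\begin{theorem}\label{thm:stop}
Let $\Theta$ be a closed convex cone. Suppose that the family is continuous, or that it is discrete and $\psi$ is finite on $\R^d$. Let $G$ be an exact quasiconvex e-variable. If an e-variable $E$ satisfies $\E_\theta[E\wedge c]\ge\E_\theta[G\wedge c]$ for all $c>0$ and $\theta\in\Theta_1$, then $E=G$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{sec:omitted}. Together, the two theorems identify the admissible class.

\begin{corollary}\label{cor:admissible}
In a continuous or discrete family, every admissible e-variable is exact and quasiconvex. Under the assumptions of Theorem~\ref{thm:stop}, the converse holds, and every e-variable is dominated by an admissible one.
\end{corollary}

\begin{proof}
Given $E$, take $G$ from Theorem~\ref{thm:improve} and put $G^*=G+1-\E_0[E]$. This e-variable is exact and quasiconvex, and it dominates $E$. By concavity, $(E+G^*)/2$ dominates $E$ as well. It does so strictly for $f(x)=x/(1+x)$ unless $E=G^*$ almost surely. This proves the first claim. The other two follow from Theorem~\ref{thm:stop}.
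\end{proof}

One might hope that a quasiconvex e-variable could improve on $E$ for every nondecreasing $f$, concave or not. This fails already in one dimension.

\begin{example}\label{ex:concavity}
Let $S\sim N(\theta,1)$ with $\Theta=\R$. Put $A=[1,2]$ and $B=[-2,-1]\cup[1,2]$. Let $E=\kappa(\ind\{S\notin A\}+\ind\{S\notin B\})$, with $\kappa$ chosen to make $E$ exact.

Suppose that a quasiconvex e-variable $G$ satisfies $P_\theta(G\le c)\le P_\theta(E\le c)$ for all $c$ and all $\theta\ne0$. By continuity this also holds at $\theta=0$. Since $\E_0[G]\le\E_0[E]$, the two variables then have the same null law. Up to null sets, $\{G=0\}=\{S\in I\}$ and $\{G\le\kappa\}=\{S\in J\}$ for intervals $I\subseteq J$.

The function $\theta\mapsto P_\theta(S\in A)-P_\theta(S\in I)$ is nonnegative and vanishes at $0$, so its derivative vanishes there. Thus $I$ has the same null probability and conditional mean as $A$, which forces $I=A$ up to endpoints. Likewise, $J$ has the same null probability as $B$ and conditional mean zero. But then $J$ is symmetric and contains $(1,2)$. So it contains $(-2,2)$, which has larger probability than $B$. This is a contradiction.
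\end{example}

\section{Applications}
\subsection{Setup}

The GRO and GROW criteria of \citet{grunwald2024} are monotone in the values $\E_\theta[\log E]$. By Theorem~\ref{thm:improve}, whenever they are well-defined in our setting, they can be optimized over quasiconvex e-variables. Corollary~\ref{cor:admissible} also gives a way to check a proposed e-variable without solving any optimization problem. We apply it to (i) permutation averaging and sample splitting, and (ii) products of e-variables.

\subsection{Permutation averaging and sample splitting}

Let $X_1,\dots,X_n$ be i.i.d.\ on a finite alphabet. We test one fully supported distribution against all the others. Here $S$ is the vector of counts, with one letter omitted, and $\Theta=\R^d$. Rao-Blackwellization is averaging over permutations. By Corollary~\ref{cor:admissible}, an e-variable is admissible if and only if it is exact and has the form $g(S)$ with
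\[
g(s)\le\max_l g(s_l)\quad\text{whenever }s,s_1,\dots,s_m\in D\text{ and }s\in\conv\{s_1,\dots,s_m\}.
\]
For binary data, $g$ must be nonincreasing and then nondecreasing, where either part may be absent. The e-variable obtained in Example~1 of \citet{deroos2026} is exact and affine in $S$. It is therefore admissible, although it started from a single observation.

Sample splitting \citep{wasserman2020}, on the other hand, can stay inadmissible after Rao-Blackwellization. Let $Z_1,Z_2\sim N(\theta,1)$ be the standardized means of the two halves of a Gaussian sample, with $\Theta=\R$ and $S=Z_1+Z_2$. Estimate $\theta$ on the first half by hard thresholding, $\hat\theta=Z_1\ind\{|Z_1|>\tau\}$, and let $E=\exp(\hat\theta Z_2-\hat\theta^2/2)$. Given $S=s$, we have $Z_1\sim N(s/2,1/2)$, so
\[
\rho(s)=1+\frac{e^{-s^2/4}}{\sqrt\pi}\int_{|x|>\tau}\bigl(e^{2xs-5x^2/2}-e^{xs-x^2}\bigr)\,dx .
\]
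This function is even. Differentiating twice, integrating by parts, and using $\int_\tau^\infty e^{-5x^2/2}dx\le e^{-5\tau^2/2}/(5\tau)$, we find
\begin{align*}
\frac{\sqrt\pi}{2}\rho''(0)&=\int_\tau^\infty\Bigl[\bigl(4x^2-\tfrac12\bigr)e^{-5x^2/2}-\bigl(x^2-\tfrac12\bigr)e^{-x^2}\Bigr]dx\\
&\le\Bigl(\frac{4\tau}5+\frac3{50\tau}\Bigr)e^{-5\tau^2/2}-\frac\tau2e^{-\tau^2}.
\end{align*}
For $\tau\ge1$, this is at most $\tau e^{-\tau^2}(e^{-3/2}-1/2)<0$. So $\rho$ has a strict local maximum at zero, and $\rho(S)$ is inadmissible for every threshold $\tau\ge1$. The likelihood ratio of $|S|$ is proportional to $\cosh(\theta|S|)$, which increases in $|S|$. The argument of Example~\ref{ex:isotonic} therefore gives an explicit improvement, namely the isotonic regression of $\rho(S)$ on $|S|$.

\subsection{Products of e-variables}

\citet{birnbaum1954} used convexity to rule out certain ways of combining independent p-values. We can do the same for e-variables. Suppose that two independent studies observe $X_i\sim N(\theta_i,1)$, with $(\theta_1,\theta_2)\in[0,\infty)^2$. Each reports $g(X_i)$, where $g$ is positive, continuous and nondecreasing, and $\E_0[g(X_i)]=1$. Each report is admissible in its own study.

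\begin{corollary}\label{cor:product}
In this setting, $g(X_1)g(X_2)$ is admissible for the null $\theta_1=\theta_2=0$ if and only if $\log g$ is convex.
\end{corollary}

\begin{proof}
If $\log g$ is convex, the product is exact and quasiconvex, and hence admissible. Conversely, if it is admissible, then $g(x)g(y)$ agrees almost everywhere with a quasiconvex function. Fix $x$ and $y$. The two functions agree at almost every common translate of the three points $(x,y)$, $(y,x)$ and their midpoint. Letting the translation tend to zero gives $g((x+y)/2)^2\le g(x)g(y)$. So $\log g$ is midpoint convex, and it is convex by continuity.
\end{proof}

The convexity argument is an elementary case of the results of \citet{debreu1982}. As an illustration, take the calibrator $g(x)=p^{-1/2}-1$ of \citet{shafer2021}, with $p=1-\Phi(x)$. As $x\to-\infty$ we have $g(x)\sim\Phi(x)/2$, so $\log g(x)\sim-x^2/2$ and $\log g$ is not convex. The product of two such e-variables is inadmissible, although Rao-Blackwellization leaves it unchanged.

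\section{Discussion}

For a point null and a cone of alternatives, under the conditions of Theorem~\ref{thm:stop}, Rao-Blackwellization can be continued exactly as far as quasiconvexity. Three questions remain. First, for bounded parameter sets quasiconvexity is necessary for admissibility but need not be sufficient (Example~\ref{ex:bounded}), and we have not characterized the admissible class there. Second, with nuisance parameters we prove the analogue of Theorem~\ref{thm:improve}, but not that of Theorem~\ref{thm:stop}. Third, our construction passes through Scarf's lemma and a weak limit. It would be useful to have an efficient algorithm in several dimensions, comparable to those for isotonic regression.

\appendix
\section*{Appendix}
Appendix~\ref{sec:nuisance} treats composite nulls, and Appendix~\ref{sec:examples} gives two more examples on the scope of our results. Appendix~\ref{sec:pooling} proves Lemma~\ref{lem:pool}, and Appendix~\ref{sec:omitted} proves Theorem~\ref{thm:stop}.

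\section{Extension to nuisance parameters}\label{sec:nuisance}

Let $U$ be a second Euclidean statistic, and consider a model
\[
dP_{\theta,\eta}=\exp(\theta^\top S)\,r_{\theta,\eta}(U)\,dP .
\]
The null is $\theta=0$, the parameter $\eta$ is a nuisance, and $P$ is a null distribution or a mixture of them. The possible values of $\theta$ form a spanning set $\Theta$, which defines $K$ as before. Let $\mu_u$ be the conditional law of $S$ given $U=u$ under $P$. This form covers the three parametric models with nuisance parameters in \citet{deroos2026}. In their variance test, for instance, $S$ is the residual sum of squares and $U$ is the least squares estimator.

\begin{corollary}\label{cor:nuisance}
Suppose that $\mu_u$ has a Lebesgue density and a finite mean for almost every $u$. For every e-variable $E$ for the composite null, there is an e-variable $G=g(S,U)$ such that, for all parameters,
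\[
\E_{0,\eta}[E\mid G,U]=G,\qquad\E_{\theta,\eta}[E\mid G,U]\le G .
\]
For almost every $u$, the function $g(\cdot,u)$ agrees $\mu_u$-almost everywhere with a $K$-quasiconvex function. Moreover, \eqref{eq:dom} and \eqref{eq:ratio} hold under every $P_{\theta,\eta}$.
\end{corollary}

\begin{proof}
Let $\rho(S,U)=\E_P[E\mid S,U]$. Since $\E_P[E]\le1$, Lemma~\ref{lem:pool} applies to $\mu_u$ and $\rho(\cdot,u)$ for almost every $u$. We must choose its solutions measurably in $u$.

Consider the pairs $(u,\pi)$ in which $\pi$ is a law on $\R^d\times[0,\infty)$ with first marginal $\mu_u$ that satisfies (a), (c), and a countable version of (b). In that version, $\varphi(s)=(\theta^\top s-a)^+$ with $(\theta,a)$ in a countable dense subset of $\Theta\times\R$. These pairs form a Borel set. Indeed, (a) and (b) need only be tested with indicators $h$ of intervals with rational endpoints. Condition (c) says that, for each $m$, the measure $\pi^{\otimes(m+1)}$ vanishes on the set of violating tuples, which is open (see Appendix~\ref{sec:limit}).

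A Borel subset of a product of Polish spaces has a universally measurable selection \citep[Theorem~18.1]{kechris1995}. After changing such a selection on a null set, we obtain a Borel map $u\mapsto\pi_u$. Give $(U,S,T)$ the law $P(U\in du)\,\pi_u(ds,dt)$. By the continuous case of the proof of Theorem~\ref{thm:improve}, under almost every $\pi_u$ the variable $T$ is a $K$-quasiconvex function of $S$. Hence $T$ almost surely equals $g(S,U)=\E[T\mid S,U]$.

For bounded $h$ with bounded support, (b) extends to all $(\theta,a)$, by Fatou's lemma on the left and dominated convergence on the right. It then extends to all Borel $h\ge0$ by monotone convergence. Since $e^y=\int_\R(y-a)^+e^a\,da$, it also holds for $\varphi(s)=\exp(\theta^\top s)$. Apply it with $h(\cdot,u)$, multiply by $r_{\theta,\eta}(u)$, and integrate over $u$. This gives
\[
\E_{\theta,\eta}[E\,h(G,U)]\le\E_{\theta,\eta}[G\,h(G,U)]
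\]
for all Borel $h\ge0$, with equality at $\theta=0$ by (a). The two conditional statements follow, and the first makes $G$ an e-variable. The last claim follows as in Theorem~\ref{thm:improve}.
\end{proof}

\section{Additional examples}\label{sec:examples}

The first example shows that the assumption on $\Theta$ in Theorem~\ref{thm:stop} cannot simply be dropped. The second shows that an e-variable need not have a best improvement.

\begin{example}\label{ex:bounded}
Let $S\sim N(\theta,1)$ with $\Theta=\{-1,0,1\}$. Consider the exact quasiconvex e-variable
\[
G=\kappa\bigl(\ind\{S\notin[-1,0]\}+\ind\{S\notin[-1,1]\}\bigr).
\]
Raise $G$ by $\kappa$ on two short intervals, just right of $-1$ and just left of $1$, with null probabilities $6\eps$ and $\eps$. Lower it by $\kappa$ on two short intervals, just left of $-1$ and just right of $0$, with null probabilities $5\eps$ and $2\eps$. The result $G'$ is exact and takes values in $\{0,\kappa,2\kappa\}$. As $\eps\downarrow0$,
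\begin{align*}
P_\theta(G'>0)-P_\theta(G>0)&=\eps e^{-\theta^2/2}(6e^{-\theta}-2)+o(\eps),\\
\E_\theta[G']-\E_\theta[G]&=\kappa\eps e^{-\theta^2/2}(e^{-\theta}-2+e^{\theta})+o(\eps).
\end{align*}
Both are positive for $\theta=\pm1$ and small $\eps$. On $\{0,\kappa,2\kappa\}$, a utility with $f(0)>-\infty$ is a constant plus a nonnegative combination of $\ind\{x>0\}$ and $x$. If $f(0)=-\infty$, both expected utilities are $-\infty$. So $G$ is inadmissible.
\end{example}

\begin{example}
Let $S$ count the heads in two tosses, and test a fair coin against all biased coins. Let $E=2\cdot\ind\{S=1\}$. Since $P_\theta(S=1)\le1/2$ for every $\theta$, both the constant $1$ and $2\cdot\ind\{S\ne1\}$ dominate $E$. Both are exact and quasiconvex. By Theorem~\ref{thm:stop}, no e-variable dominates the two of them.
\end{example}

\section{Pooling by stable matching}\label{sec:pooling}
\subsection{The finite case}

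We use the lemma of \citet{scarf1967} in the form stated by \citet{aharoni2003}.

\begin{lemma}[Scarf]\label{lem:scarf}
Let $n<N$, let $p\in[0,\infty)^n$, and let $B$ and $(c_{ij})$ be real $n\times N$ matrices. Suppose that the first $n$ columns of $B$ form the identity matrix, and that $\{z\ge0:Bz=p\}$ is bounded. Suppose also that $c_{ii}\le c_{ik}\le c_{ij}$ whenever $i,j\le n$, $i\ne j$ and $k>n$. Then there is a $z\ge0$ with $Bz=p$ such that, for every column $k$, some row $i$ satisfies $c_{ik}\le c_{ij}$ for all $j$ with $z_j>0$.
\end{lemma}

The idea is to let a point with a high value share it with surrounding points of low value, until all of them reach a common level. The donor prefers that level to be low, and the receivers prefer it to be high. A failure of quasiconvexity will then produce a group of points that all prefer to leave their present partners.

\begin{lemma}\label{lem:finite}
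Let $F\subset\R^d$ be finite, and let $p$ be a strictly positive probability vector on $F$. Let $\eps>0$ and $\rho:F\to\{0,\eps,2\eps,\dots\}$, and put $\Gamma=\{0,\eps,\dots,\max\rho\}$. There is a probability distribution $\pi$ on $F\times\Gamma$, with first marginal $p$, such that:
\begin{enumerate}
\item[(i)] $\sum_s\pi(s,t)(\rho(s)-t)\varphi(s)\le0$ for every $t\in\Gamma$ and every convex $K$-increasing $\varphi:\R^d\to\R$;
\item[(ii)] if $\pi(s,t)>0$, then $s\notin H(\{r\ne s:\pi(r,t')>0\text{ for some }t'<t-\eps\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a probability vector $w$ on $F$, write $w(\varphi)=\sum_rw_r\varphi(r)$. Say that $w$ \emph{covers} $s$ if $\sum_rw_rr-s\in K$. Thus $s\in H(A)$ exactly when some $w$ supported in $A$ covers $s$. If $w$ covers $s$, then $w(\varphi)\ge\varphi(s)$ for every convex $K$-increasing $\varphi$.

Choose a basis $\theta_1,\dots,\theta_d$ of $\R^d$ in $\Theta$, and put $q(s)=\sum_i\exp(\theta_i^\top s)$. This function is strictly convex, and $q(s+k)>q(s)$ for all $k\in K\setminus\{0\}$. Hence
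\begin{equation}\label{eq:strict}
w(q)>q(s)\quad\text{if $w$ covers $s$ and $w$ is not the point mass $\delta_s$.}
\end{equation}

\emph{Pools.} Consider each triple $(t,r,J)$ with $t\in\Gamma$, $\rho(r)>t$ and $J\subseteq\{\rho<t\}$, such that some $w$ supported in $J$ covers $r$. These $w$ form a compact set. Fix one that maximizes $w(q)$. We call $(t,r,w)$ the \emph{pool} of the triple. It has \emph{level} $t$ and \emph{spread} $w(q)$. Its members are the \emph{donor} $r$ and the \emph{receivers} $s\in\supp w$. In addition, each $s\in F$ forms a trivial pool by itself, with level $\rho(s)$ and spread $0$. There are finitely many pools. Write $t_j$ and $\sigma_j$ for the level and spread of pool $j$.

Define a matrix $B$ with one row for each point and one column for each pool, listing the trivial pools first. Their columns are the unit vectors. For a pool $j=(t,r,w)$, put
\[
B_{rj}=\frac1{\rho(r)-t},\qquad B_{sj}=\frac{w_s}{t-\rho(s)}\quad(s\in\supp w),
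\]
and let the other entries be zero. For convex $K$-increasing $\varphi$,
\begin{equation}\label{eq:column}
\sum_sB_{sj}(\rho(s)-t_j)\varphi(s)=\varphi(r)-w(\varphi)\le0 .
\end{equation}
For a trivial pool the left side is zero.

\emph{Stability.} If $s$ is a member of pool $j$, put
\[
c_{sj}=|t_j-\rho(s)|+\frac{\eps\,\sigma_j}{2\max_Fq}.
\]
Otherwise put $c_{sj}=M$, where $M$ exceeds all these numbers. We read a larger $c_{sj}$ as a stronger preference. The first term is a multiple of $\eps$ and the second is at most $\eps/2$. So a member prefers levels farther from its own value and, at equal levels, prefers a larger spread.

The columns of $B$ are nonnegative and nonzero, so the hypotheses of Lemma~\ref{lem:scarf} hold. Let $z$ be the vector it provides. If all pools are trivial, $z=p$ has the same property. Call pool $j$ \emph{active} if $z_j>0$. Every point belongs to an active pool, because $p>0$. So the row that Lemma~\ref{lem:scarf} assigns to a pool has an entry below $M$ in that pool's column, and is a member of it. We conclude:
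\begin{quote}
$(*)$ There is no pool that each of its members strictly prefers to some active pool containing that member.
\end{quote}
Put $\pi(s,t)=\sum_{j:t_j=t}B_{sj}z_j$. Its first marginal is $p$, and (i) follows from \eqref{eq:column}. Note that $\pi(s,t)>0$ exactly when $s$ belongs to an active pool of level $t$.

\emph{Proof of (ii).} Suppose that (ii) fails at $(s,t)$. Then $s$ is covered by a vector $a$ with $a_s=0$, and each $r\in\supp a$ belongs to an active pool of level below $t-\eps$. By \eqref{eq:strict}, $a(q)>q(s)$.

For each $r\in\supp a$, choose one such pool. Whenever $r$ is its donor, replace the mass $a_r\delta_r$ by $a_rw$, where $w$ is the vector of that pool. Call the result $b$. Each such $w$ covers its donor, so $b$ covers $s$ and $b(q)\ge a(q)>q(s)$. Moreover, every $u\in\supp b$ belongs to an active pool whose level $t_u$ satisfies
\[
\rho(u)\le t_u<t-\eps .
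\]
So every $u\in\supp b$ strictly prefers being a receiver at level $t-\eps$ or $t$ to one of its active pools. There are now two cases.

Suppose that $\rho(s)\ge t$, and take the pool of the triple $(t-\eps,s,\supp b)$. Its donor $s$ strictly prefers it to any pool of level $t$, and its receivers lie in $\supp b$. This contradicts $(*)$.

Suppose instead that $\rho(s)<t$. Then $s$ is a receiver in an active pool $j=(t,r,w)$. Put $w'=w+w_s(b-\delta_s)$. This probability vector covers $r$, is supported in $\{\rho<t\}$, and satisfies $w'(q)>w(q)$. So the pool of the triple $(t,r,\supp w')$ has level $t$ and a larger spread than $j$. Those of its members that belong to $j$ strictly prefer it to $j$, and all the others lie in $\supp b$. This again contradicts $(*)$.
\end{proof}

\subsection{\texorpdfstring{Proof of Lemma~\ref{lem:pool}}{Proof of Lemma 1}}\label{sec:limit}

Let $S\sim\mu$. Partition $\R^d$ into finitely many half-open boxes, some of them unbounded, by cutting each axis at the multiples of $2^{-n}$ in $[-n,n]$. Let $\mathcal G_n$ be the $\sigma$-field that records which box contains $S$, and put
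\[
S_n=\E[S\mid\mathcal G_n],\qquad Y_n=2^{-n}\bigl\lfloor2^n\E[\rho(S)\mid\mathcal G_n]\bigr\rfloor .
\]
The conditional mean over a box lies in that box, so $Y_n$ is almost surely a function of $S_n$. By martingale convergence, $(S_n,Y_n)\to(S,\rho(S))$ almost surely and in $L^1$.

Apply Lemma~\ref{lem:finite} to this function and the law of $S_n$, with $\eps=2^{-n}$. Let $(S_n,T_n)$ have the resulting law. Taking $\varphi=\pm1$ in (i) gives $\E[Y_n\mid T_n]=T_n$. In particular, $\E[T_n]\le\int\rho\,d\mu$, so the triples $(S_n,Y_n,T_n)$ are tight. Along a subsequence they converge in law to a triple $(S,\rho(S),T)$.

\emph{Properties (a) and (b).} Let $h\ge0$ be continuous on $[0,\infty)$ with compact support. The identity $\E[Y_nh(T_n)]=\E[T_nh(T_n)]$ passes to the limit because $(Y_n)$ is uniformly integrable. This proves (a). For $\varphi$ as in (b), property (i) gives
\[
\E[Y_n\varphi(S_n)h(T_n)]\le\E[T_n\varphi(S_n)h(T_n)].
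\]
Since $0\le\varphi(S_n)\le\E[\varphi(S)\mid\mathcal G_n]$, the variables $\varphi(S_n)$ are uniformly integrable. So the right side converges to $\E[T\varphi(S)h(T)]<\infty$. Fatou's lemma on the left gives (b) for this $h$. As functions of $h$, both sides of (b) are therefore integrals against Radon measures, and the inequality extends to all Borel $h\ge0$.

\emph{Property (c).} The relation $s\in\inte H(\{s_1,\dots,s_m\})$ is open in $(s,s_1,\dots,s_m)$. Indeed, it says that $s$ is interior to a simplex whose vertices have the form $\sum_la_ls_l-k$, with $a$ a probability vector and $k\in K$. These vertices move continuously with the $s_l$.

Every point in the support of a weak limit is a limit of points in the supports of the approximating laws. So if (c) fails, then for large $n$ the law of $(S_n,T_n)$ has atoms $(s',t')$ and $(s_l',t_l')$ with
\[
\max_lt_l'<t'-2^{-n},\qquad s'\in\inte H(\{s_1',\dots,s_m'\}).
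\]
Since $K\ne\R^d$, we can choose a small $v$ with $-v\notin K$ and $s'\pm v\in H(\{s_1',\dots,s_m'\})$. Take probability vectors on the points $s_l'$ that cover $s'+v$ and $s'-v$. The first is not $\delta_{s'}$. So their average covers $s'$ and is not $\delta_{s'}$. Removing any mass at $s'$ and renormalizing leaves a vector that still covers $s'$. This contradicts (ii).

\emph{Property (d).} Let $\mu$ be discrete, and fix a bounded set. For large $n$, each box meeting this set contains at most one atom of $\mu$. So the values of $S_n$ in the set are atoms of $\mu$. The approximating points above therefore satisfy $s'=s$ and $s_l'=s_l$ for large $n$, and (d) follows directly from (ii). \qed

\section{Omitted proofs}\label{sec:omitted}
\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:stop}}{Proof of Theorem 2}}

Write $G=g(S)$ with $g$ a $K$-quasiconvex function. Fix $c>0$ and put $C=\{g<c\}$. We show that $E\ge c$ almost surely on $\{G\ge c\}$. Applied to all rational $c$, this gives $E\ge G$. Since $\E_0[E]\le1=\E_0[G]$, it then follows that $E=G$.

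Because $x\wedge c=c-(c-x)^+$, the hypothesis implies
\begin{equation}\label{eq:shortfall}
\E_0\bigl[(c-E)^+e^{\theta^\top S}\bigr]\le c\,\E_0\bigl[\ind\{G<c\}e^{\theta^\top S}\bigr]\qquad\text{for all }\theta\in\Theta_1.
\end{equation}
If $P_0(G<c)=0$, the claim is immediate, so assume otherwise.

\emph{Continuous families.} Let $x\notin\overline C$. There are $v\ne0$ and $a\in\R$ with $v^\top s\le a<v^\top x$ for all $s\in C$. Since $C-K\subseteq C$, we have $v^\top k\ge0$ for all $k\in K$. As $\Theta$ is a closed convex cone, the bipolar theorem gives $v\in\Theta$. Taking $\theta=\lambda v$ in \eqref{eq:shortfall} yields
\[
\E_0\bigl[(c-E)^+e^{\lambda(v^\top S-a)}\bigr]\le c\qquad\text{for all }\lambda>0 .
\]
Letting $\lambda\to\infty$ shows that $E\ge c$ almost surely on $\{v^\top S>a\}$. Countably many such open half-spaces cover the complement of $\overline C$. The boundary of $C$ is Lebesgue null, so the claim follows.

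\emph{Discrete families.} Let $A=D\cap C$ and $p_a=P_0(S=a)$, and fix $x\in D\setminus C$. By \eqref{eq:shortfall}, for all $\theta\in\Theta_1$,
\[
\E_0[(c-E)^+\ind\{S=x\}]\le cL(\theta),\qquad\text{where }L(\theta)=\sum_{a\in A}p_ae^{\theta^\top(a-x)} .
\]
The function $\log L$ is finite and convex on $\R^d$, and hence continuous. So it suffices to show that $\inf_\Theta L=0$.

Suppose instead that $\log L\ge-M$ on $\Theta$. Separate the open convex set $\{(\theta,y):y>\log L(\theta)\}$ from $\Theta\times\{-M\}$. The separating hyperplane is not vertical, because $\log L$ is finite everywhere. We obtain $k\in\R^d$ and $b\in\R$ with
\[
\log L(\theta)\ge k^\top\theta+b\quad\text{on }\R^d,\qquad k^\top\theta+b\ge-M\quad\text{on }\Theta .
\]
As $\Theta$ is a cone, the second inequality gives $k\in K$. Since $x\notin H(A)$, the point $y=x+k$ lies outside $\conv(A)$. The first inequality reads
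\begin{equation}\label{eq:laplace}
\sum_{a\in A}p_ae^{\theta^\top(a-y)}\ge e^b\qquad\text{for all }\theta\in\R^d .
\end{equation}
There is a nonzero $v$ in the linear span of $A-y$ with $v^\top(a-y)\le0$ for all $a\in A$. Replace $\theta$ by $\theta+\lambda v$ and let $\lambda\to\infty$. By dominated convergence, \eqref{eq:laplace} still holds with $A$ replaced by $\{a\in A:v^\top(a-y)=0\}$. This step lowers the dimension of the span of $A-y$. Since $y\notin A$, the set is empty after at most $d$ steps, and \eqref{eq:laplace} becomes $0\ge e^b$. This contradiction completes the proof. \qed

\end{document}
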